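\documentclass{article}

\usepackage[numbers,square]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\renewcommand{\P}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\mathop{\mathrm{Var}}\nolimits}
\newcommand{\Cov}{\mathop{\mathrm{Cov}}\nolimits}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\title{Small values of the maximum of the Gaussian $1/f^{\alpha}$-noise in the case $\alpha>1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
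For every real $\alpha>1$ we find the exact asymptotics of the probability that the maximum of the periodic, zero-average Gaussian noise with spectrum $k^{-\alpha}$ is small. The formula is explicit up to one positive constant. It proves the asymptote predicted by Gy\"orgyi, Moloney, Ozog\'any and R\'acz, and it extends to the $d$-dimensional torus when $\alpha>d$. We also find the first power correction to the Laplace transform of the maximum. It vanishes if and only if $\alpha$ is an even integer.
\end{abstract}

\section{Introduction and statement of the result}\label{sec:main}

The Gaussian $1/f^{\alpha}$-noise is the random Fourier series whose $k$th mode has variance $k^{-\alpha}$. For $\alpha<1$, \citet{kabluchko} proved that the normalized maxima of its partial sums have a Gumbel limit. For $\alpha=1$ a different limit was proposed by \citet{fyodorov}; see also~\cite{remy}. For $\alpha>1$ the series converges uniformly, so that, as noted in~\cite{kabluchko}, the maxima converge without normalization. It remains to describe the limit. Physicists call it the maximal relative height distribution. It was identified for $\alpha=2$ by \citet{majumdar}. Here we determine its left tail for all $\alpha>1$.

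Let $\xi_k,\eta_k$ be independent standard Gaussian variables, and put
\begin{equation}\label{eq:X1}
X(t)=\sum_{k=1}^{\infty}k^{-\alpha/2}(\xi_k\sin(kt)+\eta_k\cos(kt)),\qquad M=\max_{t\in[-\pi,\pi]}X(t).
\end{equation}
Since $X$ has zero average, $M$ can be small only if the noise is almost flat. For even $\alpha$, \citet{gyorgyi} used path integrals to express the law of $M$ through the spectrum of a differential operator. From this trace formula and an assumption on the spectrum they extracted the behavior of the density at $0$. They then continued the answer to real $\alpha>1$, where no such operator is available, and found agreement with simulations. Our first theorem proves this asymptote. By the density of $M$ we mean the right derivative of its distribution function.

\begin{theorem}\label{theo:main}
Let $\alpha>1$. There is a constant $B=B(\alpha)\in(0,\infty)$ such that, as $x\downarrow0$,
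\begin{equation*}
\P[M\le x]\sim(2\pi)^{\alpha/2}\,\frac{\sqrt{(\alpha+1)B}}{\alpha-1}\;x^{-\frac{\alpha}{\alpha-1}}\exp\left(-Bx^{-\frac2{\alpha-1}}\right),
\end{equation*}
and the density of $M$ is asymptotic to
\begin{equation*}
(2\pi)^{\alpha/2}\,\frac{2B\sqrt{(\alpha+1)B}}{(\alpha-1)^2}\;x^{-\frac{2\alpha+1}{\alpha-1}}\exp\left(-Bx^{-\frac2{\alpha-1}}\right).
\end{equation*}
\end{theorem}

We prove a sharper statement, valid in every dimension $d\ge1$. Let $\alpha>d$, and let $\Z^d_+$ contain one point from each pair $\pm k\in\Z^d\setminus\{0\}$. From now on,
\begin{equation*}
X(t)=\sum_{k\in\Z^d_+}|k|^{-\alpha/2}(\xi_k\sin\langle k,t\rangle+\eta_k\cos\langle k,t\rangle),\qquad M=\max_{t\in[-\pi,\pi]^d}X(t).
\end{equation*}
Let $\zeta_d(z)$ be the analytic continuation of $\sum_{k\in\Z^d\setminus\{0\}}|k|^{-z}$, and set
\begin{equation*}
\nu=\frac{2d}{\alpha+d},\qquad \beta=\frac{2d}{\alpha-d},\qquad D=\sqrt\pi\,e^{-\alpha\zeta_d'(0)/2}.
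\end{equation*}

\begin{theorem}\label{theo:general}
Let $\alpha>d$. There is a constant $A=A(\alpha,d)\in(0,\infty)$ such that, as $s\to\infty$,
\begin{equation}\label{eq:laplace}
\log\E e^{-sM}=-As^{\nu}+\log(Ds)-\nu(1-\nu)A\,\zeta_d(-\alpha)\,s^{\nu-2}+o(s^{\nu-2}).
\end{equation}
With $B=(1-\nu)A(\nu A)^{\beta}$ we have, as $x\downarrow0$,
\begin{equation}\label{eq:tail}
\P[M\le x]\sim D\sqrt{\frac{\beta(\beta+1)B}{2\pi}}\;x^{-1-\beta/2}\exp\left(-Bx^{-\beta}\right),
\end{equation}
and the density of $M$ is asymptotic to $\beta Bx^{-\beta-1}\P[M\le x]$.
\end{theorem}

For $d=1$ we have $\zeta_1=2\zeta$ and $D=\sqrt\pi(2\pi)^{\alpha/2}$, which gives Theorem~\ref{theo:main}. The proof does not evaluate $A$.

\begin{example}
If $d=1$ and $\alpha=2$, then $M/(\sqrt2\pi)$ is distributed as the area under a Brownian excursion~\cite{majumdar}. Here $B=4\pi^2|a_1|^3/27$, where $a_1$ is the first zero of the Airy function, and Theorem~\ref{theo:main} agrees with the known left tail of this area~\cite{janson}. We know of no earlier proof of~\eqref{eq:tail} for any other pair $(\alpha,d)$.
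\end{example}

\begin{remark}
In the example, $\E e^{-sM}=Ds\sum_je^{-A_js^{\nu}}$, and the first term dominates the rest by a factor exponential in $s^\nu$. Now $\zeta_d(-\alpha)=0$ if and only if $\alpha$ is an even integer. So~\eqref{eq:laplace} rules out a trace formula of this kind for every other $\alpha>d$, although the leading asymptote suggested by it is correct.
\end{remark}

\begin{remark}
The following formal check is not used below. With $\psi(s)=As^\nu$, the main terms of~\eqref{eq:laplace} are $-\psi(s)+\log(Ds)+\zeta_d(-\alpha)\psi''(s)$. For $\alpha=d=1$ the law proposed in~\cite{fyodorov} has Laplace transform $\Gamma(1+s/\sqrt2)^2$, up to a shift. Stirling's series for its logarithm is
$-\psi(s)+\log(\sqrt2\pi s)-\frac16\psi''(s)+\dots$, where $\psi(s)=-\sqrt2s\log s+\mathrm{const}\cdot s$. Indeed, $D=\sqrt2\pi$ and $\zeta_1(-\alpha)=-1/6$ at $\alpha=1$.
\end{remark}

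\begin{remark}
For fractional processes and a large class of norms, the logarithmic small deviation asymptotics are due to \citet{li_linde} and \citet{lifshits}. Exact asymptotics are available in the $L^2$-norm, where the problem reduces to eigenvalues; see~\cite{chigansky,nazarov}, and~\cite{holdsworth} for the process~\eqref{eq:X1}. The event $\{M\le x\}$ is neither quadratic nor symmetric, and these methods do not give~\eqref{eq:tail}.
\end{remark}

In the proofs, $C$ denotes positive constants, not necessarily equal, which depend only on $\alpha$, $d$ and the auxiliary functions fixed below. Further dependence is shown by subscripts.

\section{Method of the proof}\label{sec:method}

As in~\cite{majumdar,gyorgyi}, we view the Laplace transform of $M$ as the partition function of an interface above a wall. Let $\T_L=(\R/L\Z)^d$ and $N=L/(2\pi)$. For $p\in N^{-1}\Z^d$ write $e_p(x)=L^{-d/2}e^{i\langle p,x\rangle}$ and $\hat\phi(p)=\int_{\T_L}\phi\,\bar e_p$. Put
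\begin{equation}\label{eq:sL}
s_L=\sqrt2\,L^{d/2}N^{\alpha/2},\qquad X_L(x)=L^{-d}s_L\,X(x/N),\quad x\in\T_L.
\end{equation}
Then $\E|\hat X_L(p)|^2=|p|^{-\alpha}$ for $p\ne0$, and $s_L^\nu$ is a constant multiple of $L^d$. For a potential $V$ define
\begin{equation*}
Z_L(V)=\int_\R\E\exp\left(-\int_{\T_L}V(c+X_L(x))\,dx\right)dc.
\end{equation*}
Let $V_\lambda(y)=\lambda y$ for $y\ge0$ and $V_\lambda(y)=+\infty$ for $y<0$. Let $V_*(y)=y^2/2$. Since $X_L$ is symmetric and has zero average,
\begin{equation}\label{eq:Z}
Z_L(V_\lambda)=\frac{\E e^{-\lambda s_LM}}{\lambda L^d},\qquad
Z_L(V_*)=\sqrt{\frac{2\pi}{L^d}}\prod_{p\ne0}(1+|p|^{-\alpha})^{-1/2}.
\end{equation}

The main task is to show that $\log(Z_L(V_1)/Z_L(V_*))$ is a multiple of the volume $L^d$ up to $o(1)$. The whole prefactor then comes from the Gaussian product in~\eqref{eq:Z}. We soften the wall and remove the singularity of $|p|^\alpha$ at $0$. We show that distant regions of the resulting field are almost independent, and compare tori of different sizes by inclusion and exclusion. Restoring the singularity produces the term with $\zeta_d(-\alpha)$.

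The difficulty is the decorrelation. The potential $V_\lambda$ has no curvature, the field is not Markov in general, and for $\alpha>2$ the interaction is not ferromagnetic. We use only convexity, through the following representation; see also~\cite{helffer}.

\begin{theorem}[\cite{hs}]\label{theo:hs}
Let $\cH$ be a smooth convex function on a finite-dimensional Euclidean space, with bounded derivatives of all orders $\ge2$, and let $\mu\propto e^{-\cH}$ be a probability measure. Let $\cA$ be the self-adjoint operator on vector fields in $L^2(\mu)$ associated with the closure of the form
\begin{equation*}
\cE(u)=\E_\mu\left[|\nabla u|^2+\langle u,\nabla^2\cH\,u\rangle\right],\qquad u\in C_c^\infty,
\end{equation*}
where $|\nabla u|$ is the Hilbert--Schmidt norm. If $\cA$ is bounded below by a positive constant, then
$\Cov_\mu(F,G)=\E_\mu\langle\nabla F,\cA^{-1}\nabla G\rangle$
for all smooth $F,G$ which belong to $L^2(\mu)$ together with their gradients.
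\end{theorem}

We also need integration by parts. With $\delta u=\langle\nabla\cH,u\rangle-\operatorname{div}u$ and $u\in C_c^\infty$,
\begin{equation}\label{eq:bochner}
\E_\mu[F\,\delta u]=\E_\mu\langle\nabla F,u\rangle,\qquad
\E_\mu(\delta u)^2=\E_\mu\left[\operatorname{tr}(\nabla u)^2+\langle u,\nabla^2\cH\,u\rangle\right]\le\cE(u).
\end{equation}
Our lower bound for $\cA$ combines an inequality in the spirit of \citet{payne} with the IMS localization technique for Schr\"odinger operators~\cite{cycon}. The decay of $\cA^{-1}$ is obtained by a variant of the Combes--Thomas argument~\cite{combes}.

\section{Facts about log-concave measures and lattice sums}\label{sec:facts}

Gaussian and Lebesgue measures are log-concave. This property is preserved by products, log-concave densities, linear maps and weak limits~\cite{borell}. In particular, $x\mapsto\P[M\le x]$ is log-concave. If a real variable $T$ has a log-concave law, Borell's lemma~\cite{borell} gives
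\begin{equation}\label{eq:borell}
\P[|T|>t\,\E|T|]\le Ce^{-t/C},\qquad t>0.
\end{equation}
Applying this to $T-\E T$ and writing $v^2=\Var T$, we obtain
\begin{equation}\label{eq:mgf}
\log\E e^{uT}+\log\E e^{-uT}=u^2v^2+O(|u|^3v^3),\qquad |u|v\le1/C.
\end{equation}
If log-concave densities converge weakly to a Gaussian density, they converge to it pointwise~\cite[Prop.~2]{cule}. We also use \v Sid\'ak's inequality~\cite{sidak}: a centered Gaussian vector satisfies $\P[|T_i|\le t_i\text{ for all }i]\ge\prod_i\P[|T_i|\le t_i]$.

The function $\zeta_d$ has a single pole, a simple one at $z=d$. It grows polynomially in vertical strips, $\zeta_d(0)=-1$, and $\pi^{-z/2}\Gamma(z/2)\zeta_d(z)$ is invariant under $z\mapsto d-z$; see~\cite[\S1.4]{terras}. Hence its negative real zeros are exactly the negative even integers. By Mellin inversion, on a vertical line with $d/\alpha<\operatorname{Re}z<1$,
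\begin{equation*}
\sum_{p\ne0}\log(1+|p|^{-\alpha})=\frac1{2\pi i}\int\frac{\pi}{z\sin\pi z}\,N^{\alpha z}\zeta_d(\alpha z)\,dz.
\end{equation*}
Move the line to $\operatorname{Re}z=-3/2$, crossing the poles $d/\alpha$, $0$ and $-1$. The sum equals a constant times $N^d$, plus $-\alpha\log N+\alpha\zeta_d'(0)+\zeta_d(-\alpha)N^{-\alpha}+O(N^{-3\alpha/2})$. By~\eqref{eq:sL} and~\eqref{eq:Z}, there is a constant $A_*$ such that
\begin{equation}\label{eq:gauss}
\log\left(L^dZ_L(V_*)\right)=-A_*L^d+\log(Ds_L)-\tfrac12\zeta_d(-\alpha)N^{-\alpha}+O(L^{-3\alpha/2}).
\end{equation}

Fix a smooth $\theta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Its Mellin transform decays rapidly in vertical strips and has a single pole, at $0$, with residue $1$. The same argument gives a constant $c_\theta$ such that, for $0<R\le N$ and every $j$,
\begin{equation}\label{eq:cutsum}
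\sum_{p\in N^{-1}\Z^d}|p|^\alpha\theta(R|p|)=c_\theta L^dR^{-d-\alpha}+\zeta_d(-\alpha)N^{-\alpha}+O_j\left(N^{-\alpha}(R/N)^j\right).
\end{equation}

\section{Proof of the main result}\label{sec:proof}

Let $\ell$ be large, let $L=m\ell$ with $m\in\{5,10,15\}$, and let $\lambda\in[\frac12,\frac32]$. The following parameters are the same for the three tori:
\begin{equation}\label{eq:param}
K=\log^2\ell,\qquad \tau=\ell^{b},\qquad R=\ell^{1-\eps},\qquad \eps=\frac{\min\{(\alpha-1)/2,\,1/8\}}{d+\alpha}.
\end{equation}
The constant $b$ is chosen in Lemma~\ref{lem:soft}. We call a quantity \emph{negligible} if it is $O_j(\ell^{-j})$ for every $j$, uniformly in all other parameters.

\subsection{Softening the wall}

Fix a smooth $w:\R\to\R$ which vanishes on $(-\infty,0]$ and satisfies $0\le w''\le2$, with $w''=2$ on $[1,\infty)$. Then $(y-1)_+^2\le w(y)\le y_+^2$. Put
\begin{equation*}
\tilde V_\lambda(y)=\lambda y+w(-\tau y)+w(y-K),\qquad W_\lambda(y)=\tilde V_\lambda(y)-y^2/2.
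\end{equation*}
The function $\tilde V_\lambda$ is convex and equals $V_\lambda$ on $[0,K]$. Also $\tilde V_\lambda''(y)\ge2$ for $|y|\ge K+1$, and
\begin{equation}\label{eq:W}
-CK^2\le W_\lambda(y)\le C\tau^2(1+y^2),\qquad |W_\lambda'(y)|\le C\tau^2(1+|y|).
\end{equation}

\begin{lemma}\label{lem:soft}
If $b$ is large enough, then $\log Z_L(\tilde V_\lambda)=\log Z_L(V_\lambda)+O(\ell^{-2\alpha})$.
\end{lemma}

\begin{proof}
We begin with a standard small ball estimate in the manner of~\cite{stolz}. Put $\kappa=(\alpha-d)/2$, and let $X^{(j)}$ be the part of $X$ with $2^j\le|k|<2^{j+1}$. Its variance is at most $C2^{-2j\kappa}$. By Bernstein's inequality, $\sup|X^{(j)}|$ is at most twice the maximum of $|X^{(j)}|$ over a grid of $C2^{jd}$ points. Let $2^J\le L<2^{J+1}$, and consider the event that $|X^{(j)}|\le2^{-J\kappa-|j-J|\kappa/2}$ on this grid. By \v Sid\'ak's inequality, minus the logarithm of its probability is at most
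\begin{equation*}
C2^{jd}(1+J-j)\quad\text{if }j\le J,\qquad C2^{jd}\exp\left(-2^{(j-J)\kappa}/C\right)\quad\text{if }j>J.
\end{equation*}
These bounds sum to at most $CL^d$. The events are independent, and on their intersection $\sup|X_L|\le C$. Thus
\begin{equation}\label{eq:crude}
e^{-CL^d}\le Z_L(V_\lambda)\le1,\qquad \tfrac14\le\lambda\le\tfrac32.
\end{equation}

By Kolmogorov's criterion, $X$ is H\"older continuous with some exponent $\gamma\in(0,1)$. Let $H$ be the $\gamma$-H\"older seminorm of $X_L$. Fernique's theorem and~\eqref{eq:sL} give $\E\exp(H^2/(CL^\alpha))\le C$. Hence, with $H_0=L^{\alpha+2d}$,
\begin{equation}\label{eq:holder}
\E\left[e^{3L^dH};\,H>H_0\right]\le e^{-L^{2d}}.
\end{equation}

For the lower bound, let $\mu^{\rm w}$ be the law of $\phi=c+X_L$ under the normalized measure defining $Z_L(V_\lambda)$. It is log-concave and translation invariant. By Jensen's inequality and~\eqref{eq:crude},
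\begin{equation*}
\exp\left(\tfrac12\lambda L^d\,\E_{\mu^{\rm w}}\phi(0)\right)\le\E_{\mu^{\rm w}}e^{\lambda L^dc/2}=\frac{Z_L(V_{\lambda/2})}{Z_L(V_\lambda)}\le e^{CL^d}.
\end{equation*}
So $\phi(x)\ge0$ has mean at most $C$, and $\mu^{\rm w}[\phi(x)>K-1]\le Ce^{-K/C}$ by~\eqref{eq:borell}. By~\eqref{eq:crude} and~\eqref{eq:holder}, $\mu^{\rm w}[H>H_0]$ is negligible. A union bound over a grid of mesh $\ell^{-C}$ shows that $\mu^{\rm w}[\max\phi>K]$ is negligible. The lower bound follows, because $Z_L(\tilde V_\lambda)\ge Z_L(V_\lambda)\,\mu^{\rm w}[\max\phi\le K]$.

For the upper bound, put $y_0=L^{-2\alpha-d}$ and integrate over $y=-\min\phi$ instead of $c$. The region $y\le y_0$ contributes at most $e^{\lambda L^dy_0}Z_L(V_\lambda)$. Since $c\ge-y$, the rest contributes at most
\begin{equation}\label{eq:rest}
\E\int_{y_0}^\infty\exp\left(\lambda L^dy-\int_{\T_L}w(-\tau\phi)\right)dy,\qquad\phi=X_L-\min X_L-y.
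\end{equation}
We have $\phi\le-y/2$ on a ball of radius $\min\{1,(y/2H)^{1/\gamma}\}$. If $H\le H_0$ or $y\ge2H$, this radius is at least $L^{-C}$, with $C$ independent of $b$. For large $b$ we then have $\int w(-\tau\phi)\ge L^{3d}(1+y)$ for all such $y\ge y_0$. In the remaining case, $H>H_0$ and $y<2H$, the integral over $y$ is at most $e^{3L^dH}$. By~\eqref{eq:holder}, the expression~\eqref{eq:rest} is at most $2e^{-L^{2d}}$. In view of~\eqref{eq:crude}, this finishes the proof.
\end{proof}

\subsection{Decorrelation}

For $\sigma\in[0,1]$ let
\begin{equation*}
q_\sigma(p)=|p|^\alpha\left(1-\sigma\theta(R|p|)\right).
\end{equation*}
Thus $q_0(p)=|p|^\alpha$, while $q_1$ is smooth. Let $Y_\sigma$ be the centered stationary Gaussian field on $\T_L$ with $\E|\hat Y_\sigma(p)|^2=(1+q_\sigma(p))^{-1}$ for all $p\in N^{-1}\Z^d$.

Divide $\T_L$ into the \emph{cells} $\ell(k+[0,1)^d)$, $k\in(\Z/m\Z)^d$. Two cells are \emph{separated} if some coordinate of the difference of their indices is not $0$ or $\pm1$ modulo $m$. For a function $a:\T_L\to[0,1]$ which is constant on cells, consider
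\begin{equation}\label{eq:Psi}
\log\E\exp\left(-\int_{\T_L}a(x)W_\lambda(Y_\sigma(x))\,dx\right),
\end{equation}
and let $\mu$ be the law of $Y_\sigma$ weighted by this exponential and normalized. We write $\Psi_L(\sigma,\lambda)$ for~\eqref{eq:Psi} when $a\equiv1$. We write $\Psi_L[\cS]$ for it when $\sigma=\lambda=1$ and $a$ is the indicator of the union of a set $\cS$ of cells. The normalized measure defining $Z_L(V_*)$ is the law of $Y_0$, so
\begin{equation}\label{eq:ratio}
\Psi_L(0,\lambda)=\log Z_L(\tilde V_\lambda)-\log Z_L(V_*).
\end{equation}

\begin{lemma}\label{lem:decor}
Put $K_*=K^{2\alpha/(\alpha-d)}$.
\begin{enumerate}
\item\label{d:1} Let $a\equiv1$ and $S(p)=\E_\mu|\hat\phi(p)-\E_\mu\hat\phi(p)|^2$. Uniformly in $\sigma$ and $\lambda$, we have $S(p)\le CK_*$ for all $p$, and $|S(p)-S(0)|\le CK_*^2/R$ for $|p|\le2/R$.
\item\label{d:2} If $I,J\notin\cS$ are separated cells, then the following is negligible:
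\begin{equation*}
\Psi_L[\cS\cup\{I,J\}]-\Psi_L[\cS\cup\{I\}]-\Psi_L[\cS\cup\{J\}]+\Psi_L[\cS].
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: discretization.} Let $n$ be large and odd, and let $h=L/n$. Replace $\T_L$ by $(h\Z/L\Z)^d$ and integrals by $h^d$ times sums. The frequencies are now $p=k/N$ with $\max_i|k_i|<n/2$, taken modulo $2\pi/h$. In the definition of $q_\sigma$ replace $|p|$ by
\begin{equation*}
|p|_h=\frac2h\Big(\sum_{i=1}^d\sin^2\frac{hp_i}2\Big)^{1/2},
\end{equation*}
and denote the resulting function on $\R^d$ by $q$. The function $|p|_h$ is subadditive, tends to $|p|$ as $h\to0$, and is at least $2|p|/\pi$ at the above frequencies.

The lattice Gaussian field is the restriction of a random trigonometric polynomial. Its Fourier multipliers converge to those of $Y_\sigma$ and are bounded by $C(1+|p|)^{-\alpha/2}$. If both fields are built from the same Gaussian coefficients, Kolmogorov's criterion shows that the polynomial converges to $Y_\sigma$ uniformly, in probability. For fixed $\ell$ the weight in~\eqref{eq:Psi} is bounded, by~\eqref{eq:W}. Hence all quantities in the lemma are limits of their lattice versions. It suffices to prove the lattice estimates with constants independent of $h$.

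By scaling, $|\nabla^j|p|_h|\le C_j|p|_h^{1-j}$, and therefore $|\nabla^jq(p)|\le C_j|p|_h^{\alpha-j}$. Also $q(p)\le|p|_h^\alpha\le q(p)+CR^{-\alpha}$. If $\sigma=1$, then $q(p)=0$ for $|p|_h\le1/R$. Since $\alpha>1$, we obtain for $|p'|\le1$
\begin{align}
|q(p+p')-q(p)|&\le C|p'|\,(1+q(p)),\label{eq:q1}\\
|\nabla^jq(p+p')|&\le C_jR^j(1+q(p))\qquad\text{if }\sigma=1.\label{eq:qj}
\end{align}

Give the space of lattice functions the scalar product $\int\phi\phi'$, with norm $|\cdot|$, and let $Qe_p=q(p)e_p$. Then $\mu\propto e^{-\cH}$, where
\begin{equation*}
\cH(\phi)=\tfrac12\langle\phi,Q\phi\rangle+\int V_x(\phi(x))\,dx,\qquad V_x=(1-a(x))V_*+a(x)\tilde V_\lambda.
\end{equation*}
Each $V_x$ is convex, and $V_x''(y)\ge1$ for $|y|\ge K+1$. A vector field $u$ is a function $u(\phi,x)$; write $\|u\|^2=\E_\mu|u|^2$. The operator of Theorem~\ref{theo:hs} is $\cA=\mathcal B+Q$. Here $\mathcal B\ge0$ corresponds to the form $\E_\mu[|\nabla u|^2+\int V_x''u^2]$, and it commutes with multiplication by functions of $x$.

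\emph{Step 2: a local bound.} Suppose that $u\in C_c^\infty$ vanishes for $x$ outside a fixed ball $\Omega$ of radius $r\ge1$. Choose a smooth $g:\R\to[-2K,2K]$ with $0\le g'\le1$ and $g'=1$ on $[-K-1,K+1]$. The vector field $v(\phi,x)=g(\phi(x))\one_\Omega(x)$ satisfies $|v|\le\Lambda:=CKr^{d/2}$. Apply~\eqref{eq:bochner} with $F=\langle v,u\rangle$:
\begin{equation*}
\E_\mu\int g'(\phi)u^2=\E_\mu[\langle v,u\rangle\,\delta u]-\E_\mu\langle v,(\nabla u)u\rangle\le2\Lambda\|u\|\,\cE(u)^{1/2}.
\end{equation*}
Since $1-g'\le V_x''$, we also have $\E_\mu\int(1-g'(\phi))u^2\le\cE(u)$. Adding the two inequalities gives
\begin{equation}\label{eq:local}
\|u\|^2\le(4\Lambda^2+2)\,\cE(u)\le CK^2r^d\,\cE(u).
\end{equation}

\emph{Step 3: a global bound.} Fix a nonzero smooth function $f_0$ supported in the unit ball. For $1\le r\le R$ let $f$ be the multiple of $f_0(x/r)$ on the lattice with $\int f^2=1$. Take an integer $j\ge\alpha/4$, and let $\Delta_h$ be the lattice Laplacian. By Jensen's inequality,
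\begin{equation*}
\sum_p|\hat f(p)|^2|p|_h^\alpha\le|\Delta_h^jf|^{\alpha/(2j)}\le Cr^{-\alpha}.
\end{equation*}
For an arbitrary $u\in C_c^\infty$ put $u_y(\phi,x)=f(x-y)u(\phi,x)$. Integrating over $y$, we recover $\|u\|^2$ from $\|u_y\|^2$, and likewise for the form of $\mathcal B$. Subadditivity gives $q(p+p')\le C(q(p)+R^{-\alpha}+|p'|_h^\alpha)$. Therefore
\begin{equation*}
\int\langle u_y,Qu_y\rangle\,dy=\sum_{p,p'}|\hat u(p)|^2|\hat f(p')|^2q(p+p')\le C\langle u,Qu\rangle+Cr^{-\alpha}|u|^2.
\end{equation*}
Apply~\eqref{eq:local} to $u_y$ and integrate over $y$. We get
\begin{equation*}
\|u\|^2\le C_1K^2r^d\left(\cE(u)+r^{-\alpha}\|u\|^2\right)
\end{equation*}
with some constant $C_1\ge1$. Since $\alpha>d$, we may take $r=(2C_1K^2)^{1/(\alpha-d)}$, which is below $R$ for large $\ell$. The last term is then absorbed, and $\|u\|^2\le CK_*\cE(u)$. Together with $Q\le\cA$ this yields
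\begin{equation}\label{eq:gap}
1+Q\le CK_*\cA.
\end{equation}

\emph{Step 4: proof of part~\ref{d:1}.} Extend the operators to complex vector fields. For $p'\in\R^d$ put $\cA_{p'}=\mathcal B+Q_{p'}$, where $Q_{p'}e_p=q(p+p')e_p$. If $p'\in N^{-1}\Z^d$, then $\cA_{p'}=U_{p'}^{-1}\cA U_{p'}$, where $U_{p'}$ is multiplication by $e^{i\langle p',x\rangle}$. By~\eqref{eq:q1} and~\eqref{eq:gap},
\begin{equation}\label{eq:shift}
(1-CK_*|p'|)\,\cA\le\cA_{p'}\le(1+CK_*|p'|)\,\cA,\qquad|p'|\le1.
\end{equation}
Theorem~\ref{theo:hs}, applied to the real and imaginary parts of $\hat\phi(p)$, gives
\begin{equation*}
S(p)=\E_\mu\langle e_p,\cA^{-1}e_p\rangle=\E_\mu\langle e_0,\cA_p^{-1}e_0\rangle.
\end{equation*}
So $S(p)\le CK_*$ by~\eqref{eq:gap}. Inversion reverses the order of positive operators, so~\eqref{eq:shift} gives $S(p)=S(0)(1+O(K_*/R))$ for $|p|\le2/R$.

\emph{Step 5: proof of part~\ref{d:2}.} Let $\sigma=\lambda=1$, and suppose that $I$ and $J$ are separated in the first coordinate. Abbreviate $\cA_t=\cA_{(t,0,\dots,0)}$ and $U=U_{(1/N,0,\dots,0)}$. Fix $j$. For $0\le t\le j/N$ and large $\ell$ we have $\cA_t\ge\cA/2$. Hence~\eqref{eq:qj} and~\eqref{eq:gap} give
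\begin{equation*}
\|\cA_t^{-1}\|\le CK_*,\qquad\|\cA_t^{-1/2}(\partial_t^i\cA_t)\cA_t^{-1/2}\|\le C_iK_*R^i,\quad i\ge1.
\end{equation*}
Differentiating the inverse $j$ times, we find $\|\partial_t^j\cA_t^{-1}\|\le C_jK_*^{j+1}R^j$. Consequently the $j$th difference
\begin{equation*}
T_j=\sum_{k=0}^j(-1)^{j-k}\binom jk\,U^{-k}\cA^{-1}U^k
\end{equation*}
satisfies $\|T_j\|\le C_jK_*^{j+1}(R/L)^j$. Regard these operators as matrices indexed by lattice sites. The $(x,y)$ entry of $T_j$ is that of $\cA^{-1}$ multiplied by $(e^{i(y_1-x_1)/N}-1)^j$. For $x\in I$ and $y\in J$, the number $(y_1-x_1)/N$ is at distance at least $2\pi/15$ from $2\pi\Z$. Choose a smooth periodic function $\sum_kc_ke^{ikt}$ which equals $(e^{it}-1)^{-j}$ at all such points. Then
\begin{equation*}
\one_I\cA^{-1}\one_J=\sum_kc_k\,\one_IU^{-k}T_jU^k\one_J,\qquad\sum_k|c_k|\le C_j.
\end{equation*}
Since $j$ is arbitrary and $R/L\le\ell^{-\eps}$, the norm of $\one_I\cA^{-1}\one_J$ is negligible.

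By~\eqref{eq:W} and Jensen's inequality, the density of $\mu$ with respect to the Gaussian law is at most $\exp(\ell^C)$. Under the Gaussian law, $e^{|\phi|^2/4}$ has expectation at most $e^{CL^d}$. Hence $\E_\mu|\phi|^2\le\ell^C$, and $\|W_1'(\phi)\|\le\ell^C$ by~\eqref{eq:W}. Theorem~\ref{theo:hs} now shows that
\begin{equation*}
\Cov_\mu\left(\int_IW_1(\phi),\int_JW_1(\phi)\right)=\E_\mu\langle\one_IW_1'(\phi),\cA^{-1}\one_JW_1'(\phi)\rangle
\end{equation*}
is negligible, uniformly in $a$. This covariance is the mixed derivative of~\eqref{eq:Psi} with respect to the values of $a$ on $I$ and $J$. Integrating both values over $[0,1]$ proves part~\ref{d:2}.
\end{proof}

\subsection{Comparison of tori}

\begin{lemma}\label{lem:tori}
The values of $L^{-d}\Psi_L(1,1)$ for $L=5\ell,10\ell,15\ell$ differ by negligible amounts.
\end{lemma}

\begin{proof}
For a set $\cS$ of cells put $\Theta_L(\cS)=\sum_{\cS'\subset\cS}(-1)^{|\cS\setminus\cS'|}\Psi_L[\cS']$. Then $\Theta_L(\varnothing)=0$ and $\Psi_L(1,1)=\sum_\cS\Theta_L(\cS)$, with a bounded number of terms. If $\cS$ contains two separated cells, $\Theta_L(\cS)$ is negligible by Lemma~\ref{lem:decor}.

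Otherwise, since $m\ge5$, each coordinate of the indices takes one value or two consecutive values on $\cS$. Every nonempty set of this kind is, in a unique way, a translate of a set $\cS_0\subset\{0,1\}^d$ on which each coordinate takes the value $0$. By stationarity, up to a negligible error,
\begin{equation*}
L^{-d}\Psi_L(1,1)=\ell^{-d}\sum_{\cS_0}\Theta_L(\cS_0).
\end{equation*}
It remains to show that $\Psi_{L'}[\cS]-\Psi_L[\cS]$ is negligible for $\cS\subset\{0,1\}^d$ and any two of the three sizes $L,L'$.

The covariance of $Y_1$ on $\T_L$ is $\rho_L(x)=\sum_{k\in\Z^d}\rho(x+kL)$, where $\rho$ is the inverse Fourier transform of $(1+q_1)^{-1}$ on $\R^d$. We have $|\nabla^j(1+q_1(p))^{-1}|\le C_jR^j(1+|p|)^{-\alpha-j}$. Integration by parts gives
\begin{equation*}
|\nabla^i\rho(x)|\le C_j(R/|x|)^j,\qquad x\ne0,\quad j\ge i.
\end{equation*}
Thus $\rho_{L'}-\rho_L$ and each of its derivatives are negligible on $[-\frac52\ell,\frac52\ell]^d$.

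Multiply this difference by an even smooth cutoff of the variable $x/\ell$, equal to $1$ on $[-2,2]^d$ and supported in $(-\frac52,\frac52)^d$. Extend the product $L$-periodically and add it to $\rho_L$. The result has spectral weights $(1+\eps_p)/(1+q_1(p))$, where $\sum_p|\eps_p|\le\omega$ for some negligible $\omega>0$. It is therefore the covariance of a stationary Gaussian field $Y'$ on $\T_L$. On $[0,2\ell]^d$, the field $Y'$ has the same law as the field $Y_1$ of the torus $\T_{L'}$.

Let $\mathcal R$ be the density of the law of $Y'$ with respect to that of $Y_1$ on $\T_L$, and put $t=\omega^{-1/2}$. Both fields have independent coordinates in the real Fourier basis, so
\begin{equation*}
\E\mathcal R^t=\prod_p(1+\eps_p)^{-t/2}\left(1-\frac{t\eps_p}{1+\eps_p}\right)^{-1/2}\le e^{Ct\omega}.
\end{equation*}
Let $G(\phi)=\exp(-\int(W_1(\phi)+CK^2))$, where the integral is over the cells of $\cS$. By~\eqref{eq:W} and Jensen's inequality, $0<G\le1$ and $\log\E G(Y_1)\ge-\ell^C$. H\"older's inequality gives $\E G(Y')\le e^{C\omega}(\E G(Y_1))^{1-1/t}$. Hence
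\begin{equation*}
\Psi_{L'}[\cS]-\Psi_L[\cS]\le C\omega+\ell^C\omega^{1/2}.
\end{equation*}
Exchanging $L$ and $L'$ completes the proof.
\end{proof}

\subsection{The Laplace transform}

We use the following observation twice. Let $g$ be continuous, let $\kappa>0$, and suppose that $g(2L)-g(L)$ and $g(3L)-g(L)$ are $O(L^{-\kappa})$ as $L\to\infty$. Then
\begin{equation}\label{eq:doubling}
g(L)=\mathrm{const}+O(L^{-\kappa}).
\end{equation}
Indeed, $g(2^nL)$ converges locally uniformly to a continuous function $g_\infty(L)$, and $g-g_\infty=O(L^{-\kappa})$. The limit is invariant under multiplication of $L$ by $2$ and by $3$. It is constant because $\log3/\log2$ is irrational.

Put $\Xi(L)=\log Z_L(V_1)-\log Z_L(V_*)$, a continuous function of $L$. By Lemma~\ref{lem:soft} and~\eqref{eq:ratio},
\begin{equation}\label{eq:Xi}
\Xi(L)=\Psi_L(0,1)+O(\ell^{-2\alpha}).
\end{equation}
The parameter $\sigma$ affects only finitely many Fourier modes. Differentiating their Gaussian density, and using that $\E_\mu\hat\phi(p)=0$ for $p\ne0$ by translation invariance, we get
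\begin{equation}\label{eq:deriv}
\partial_\sigma\Psi_L(\sigma,\lambda)=\frac12\sum_p|p|^\alpha\theta(R|p|)\left(S(p)-\frac1{1+q_\sigma(p)}\right).
\end{equation}
Moreover,
\begin{equation}\label{eq:size}
\sum_p|p|^\alpha\theta(R|p|)\le CL^dR^{-d-\alpha}\le C\ell^{-\alpha+\eps(d+\alpha)}.
\end{equation}

\emph{The leading terms.} By Lemma~\ref{lem:decor}, \eqref{eq:size} and the choice of $\eps$,
\begin{equation}\label{eq:sigma}
\Psi_L(\sigma,\lambda)=\Psi_L(0,\lambda)+O(\ell^{-1})
\end{equation}
uniformly in $\sigma$ and $\lambda$. Combine this with~\eqref{eq:Xi} and Lemma~\ref{lem:tori}. The function $L^{-d}\Xi(L)$ satisfies the hypothesis of~\eqref{eq:doubling} with $\kappa=d+1$. By~\eqref{eq:Z} and~\eqref{eq:gauss}, there is $A\in\R$ such that
\begin{equation}\label{eq:first}
\log\E e^{-s_LM}=-As_L^\nu+\log(Ds_L)+O(L^{-1}),\qquad L\to\infty.
\end{equation}
The left-hand side is nonpositive, so $A>0$.

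\emph{The variance of the low modes.} Define the constant $\chi=\nu(1-\nu)As_L^\nu L^{-d}$. Consider $\mu$ with $a\equiv1$, $\lambda=1$ and any $\sigma$. We claim that
\begin{equation}\label{eq:chi}
S(p)=\chi+O(\ell^{-1/4}),\qquad|p|\le2/R.
\end{equation}
Every large $s$ is of the form $s_L$, so~\eqref{eq:first} also applies at the point $\lambda s_L$. Together with~\eqref{eq:Z}, Lemma~\ref{lem:soft}, \eqref{eq:ratio} and~\eqref{eq:sigma}, it gives for $|t|\le1/2$
\begin{align*}
\log\E_\mu e^{-tL^{d/2}\hat\phi(0)}&=\Psi_L(\sigma,1+t)-\Psi_L(\sigma,1)\\
&=-As_L^\nu\left((1+t)^\nu-1\right)+O(\ell^{-1}).
\end{align*}
Add these relations for $t=\pm uL^{-d/2}$, where $u=\ell^{-1/3}$. The law of $\hat\phi(0)$ is log-concave and has variance $S(0)\le CK_*$. By~\eqref{eq:mgf},
\begin{equation*}
u^2S(0)+O(u^3K_*^{3/2})=\chi u^2+O(u^4)+O(\ell^{-1}).
\end{equation*}
Thus $S(0)=\chi+O(\ell^{-1/4})$. Since $R\ge\ell^{1/2}$, part~\ref{d:1} of Lemma~\ref{lem:decor} gives~\eqref{eq:chi}.

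\emph{The correction.} By~\eqref{eq:chi}, the bracket in~\eqref{eq:deriv} equals $\chi-1+O(\ell^{-1/4})$ whenever $\lambda=1$ and $|p|\le2/R$. Integrate over $\sigma$ and use~\eqref{eq:Xi}, \eqref{eq:size}, \eqref{eq:cutsum} and $\eps(d+\alpha)\le1/8$. We obtain
\begin{equation*}
\Xi(L)+\frac{\chi-1}2\,\zeta_d(-\alpha)N^{-\alpha}=\Psi_L(1,1)-\frac{\chi-1}2\,c_\theta L^dR^{-d-\alpha}+O(\ell^{-\alpha-1/8}).
\end{equation*}
After division by $L^d$, the first two terms on the right agree for the three tori up to a negligible error, by Lemma~\ref{lem:tori}. The left-hand side depends only on $L$. By~\eqref{eq:doubling}, it equals a constant times $L^d$ plus $O(L^{-\alpha-1/8})$. Adding~\eqref{eq:gauss} and comparing with~\eqref{eq:first}, we arrive at
\begin{equation*}
\log\E e^{-s_LM}=-As_L^\nu+\log(Ds_L)-\frac\chi2\,\zeta_d(-\alpha)N^{-\alpha}+O(L^{-\alpha-1/8}).
\end{equation*}
Since $s_L^2=2L^dN^\alpha$, we have $\frac12\chi N^{-\alpha}=\nu(1-\nu)As_L^{\nu-2}$. This proves~\eqref{eq:laplace}.

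\subsection{Inversion}

Let $F(x)=\P[M\le x]$. By~\eqref{eq:laplace},
\begin{equation*}
\tilde F(s):=\int_0^\infty e^{-sx}F(x)\,dx=s^{-1}\E e^{-sM}\sim De^{-As^\nu}.
\end{equation*}
Let $T_s$ have the log-concave density $e^{-sx}F(x)/\tilde F(s)$, and put
\begin{equation*}
x_s=\nu As^{\nu-1},\qquad v_s^2=\nu(1-\nu)As^{\nu-2}.
\end{equation*}
Note that $sv_s\to\infty$. For every real $u$, Taylor's formula gives
\begin{equation*}
\E e^{-u(T_s-x_s)/v_s}=e^{ux_s/v_s}\,\frac{\tilde F(s+u/v_s)}{\tilde F(s)}\to e^{u^2/2},\qquad s\to\infty.
\end{equation*}
So $(T_s-x_s)/v_s$ converges weakly to the standard Gaussian law. By log-concavity, its density converges pointwise. Evaluating the density at $0$, we find
\begin{equation*}
F(x_s)\sim\frac{D}{\sqrt{2\pi}\,v_s}\exp\left(sx_s-As^\nu\right).
\end{equation*}
Now put $x=x_s$, which decreases continuously to $0$. Then
\begin{equation*}
As^\nu-sx=Bx^{-\beta},\qquad s=\beta Bx^{-\beta-1},\qquad v_s^{-2}=\beta(\beta+1)Bx^{-\beta-2},
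\end{equation*}
and~\eqref{eq:tail} follows.

Finally, $F$ is positive and log-concave on $(0,\infty)$, hence locally Lipschitz there. The logarithms of the densities of $(T_s-x_s)/v_s$ are concave and converge pointwise to a function with derivative $0$ at the origin. Their right derivatives at the origin therefore tend to $0$. This means that $v_s(F'(x_s)/F(x_s)-s)\to0$. Since $sv_s\to\infty$, we get $F'(x)\sim\beta Bx^{-\beta-1}F(x)$. Theorems~\ref{theo:general} and~\ref{theo:main} are proved. \qed

\end{document}
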